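\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[labelfont=bf]{caption}
\usepackage{hyperref}

\newcommand*{\MAT}[1]{\boldsymbol{#1}}
\newcommand*{\dir}[1]{\widehat{\boldsymbol{#1}}}
\newcommand*{\sq}[1]{\|\boldsymbol{#1}\|_2^2}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vvec}{vec}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{On the stochastic representation of Elliptical Wishart distributions:\\ a proof by two rescalings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the stochastic representation of Elliptical Wishart matrices, the main theorem of Ayadi, Bouchard and Pascal. Their proof quotes the corresponding theorem for elliptical vectors. We give a self-contained proof whose core is three equalities: Euler's Gamma integral is inserted into an expectation, and each of the two integration variables is rescaled. Independence and the density of the radial variable, constant included, are read off the last line. No coordinates on the sphere, extension of measures or transform inversion are involved. As a complement, we obtain the same authors' closed formula for Kronecker moments of any order from one Gaussian integration by parts.
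\end{abstract}

\noindent\textbf{Keywords:} Elliptical Wishart $\cdot$ Inverse Elliptical Wishart $\cdot$ Stochastic representation $\cdot$ Gamma integral $\cdot$ Kronecker moments.

\section{Introduction}
\label{sec:intro}

The Wishart distribution is the standard model for a random covariance matrix. Elliptical Wishart distributions extend it by giving the underlying data matrix an arbitrary elliptical density, which allows for heavy tails. Ayadi, Bouchard and Pascal~\cite[Theorem~1]{abp} showed that such a matrix is the product of a scalar, which carries all the dependence on the density generator, and an independent matrix built from a uniform point on a sphere. Their moment formulas, limit theorems and sampling algorithm rest on this representation.

The proof in~\cite{abp} vectorizes the data matrix and invokes the stochastic representation of elliptical vectors~\cite{chs}. The quoted result already asserts uniformity, independence and the radial density, so the work lies in its proof. That result has been obtained through spherical coordinates~\cite{muirhead}, through rotation invariance~\cite{chs,muirhead}, and through volumes of cones~\cite{folland}. It also follows from integral identities for homogeneous functions~\cite{lasserre}.

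The present paper makes the following contributions:
\begin{itemize}
\item Proving the representation for every density generator and all dimensions by a single computation. Apart from Tonelli's theorem and elementary substitutions, it uses only the definition of $\Gamma$ and the Gaussian integral.
\item Shortening the longest argument of~\cite{abp}, which gives the closed formula for Kronecker moments. No matrix square root has to be differentiated.
\end{itemize}

\begin{remark}[Closest earlier work]
The statements below are known, and our contribution concerns their proofs. Inserting a weight that integrates to one along each orbit of a group is a classical device of invariant integration~\cite{weil}. It was recently used for abstract homogeneous measures by Hashorva~\cite{hashorva}. For product test functions, the identity we reach is a case of~\cite[Lemma~2.1]{lasserre}, proved there in another way. Janson~\cite{janson} computes the volume of a ball by a related interchange of a Gamma integral and a Gaussian integral. Our point is that, with a Gaussian weight, the classical device delivers the whole joint distribution at once.
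\end{remark}

Section~\ref{sec:prelim} fixes notations and lists the tools. Section~\ref{sec:background} defines the distributions and reviews the existing proofs. Section~\ref{sec:main} proves the representation and derives the moments, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notations}

Throughout, $n,p\geq1$ are integers, and
\[
a=\frac{np}{2},\qquad c=\frac{\pi^{a}}{\Gamma(a)}.
\]
The set of $p\times p$ symmetric positive definite matrices is $\mathcal S_p^{++}$. We write $|\cdot|$ for the determinant, $\vvec$ for column stacking, and $\otimes^k\MAT A$ for the $k$-th Kronecker power, with $\otimes^0\MAT A=1$. The commutation matrix is defined by $\MAT K_{r,s}(\MAT x\otimes\MAT y)=\MAT y\otimes\MAT x$ for $\MAT x\in\mathbb R^s$ and $\MAT y\in\mathbb R^r$.

The space $\mathbb R^{p\times n}$ carries the inner product $\langle\MAT Y,\MAT Z\rangle=\tr(\MAT Y^\top\MAT Z)$, with norm $\|\cdot\|_2$ and unit sphere $\mathcal C_{p,n}$. The direction of $\MAT Y\neq\MAT 0$ is $\dir Y=\MAT Y/\|\MAT Y\|_2$. Matrix variables are integrated over $\mathbb R^{p\times n}\setminus\{\MAT 0\}$ and scalar variables over $(0,+\infty)$, with respect to Lebesgue measure. PDF stands for probability density function.

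\subsection{Integration reminders}

We need the values of two integrals:
\begin{equation}
c\int (sq)^a e^{-\pi sq}\,\frac{ds}{s}=1\quad\text{for every }q>0,
\qquad\qquad
\int e^{-\pi\sq Z}\,d\MAT Z=1.
\label{eq:tools}
\end{equation}
The first is the definition $\Gamma(a)=\int x^{a-1}e^{-x}dx$ with $x=\pi sq$. The second is the $np$-th power of $\int_{\mathbb R}e^{-\pi x^2}dx=1$.

\subsection{Uniform distribution on the sphere}

\begin{definition}[Uniform distribution]
\label{def:uniform}
A random element of $\mathcal C_{p,n}$ is uniformly distributed if its distribution is preserved by every linear isometry of $\mathbb R^{p\times n}$.
\end{definition}

\begin{remark}
\label{rk:uniform}
This agrees with the other customary definitions (normalized surface area, cone measure, direction of a standard Gaussian), because each of them is invariant and only one distribution is. Indeed, let $\MAT U,\MAT U'$ be independent and uniform, and let $r\geq0$. By invariance, $E[e^{ir\langle\MAT\Theta,\MAT U\rangle}]$ is the same for all $\MAT\Theta\in\mathcal C_{p,n}$, so it equals $E[e^{ir\langle\MAT U',\MAT U\rangle}]$. This expression is symmetric in $\MAT U$ and $\MAT U'$, so their characteristic functions coincide. The remark only reconciles conventions and is not used in the proofs below.
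\end{remark}

\section{Background: Elliptical Wishart distributions and existing proofs}
\label{sec:background}

\subsection{The distributions}

\begin{definition}[Elliptical Wishart distribution]
\label{def:ew}
Let $\MAT\Sigma\in\mathcal S_p^{++}$ and let $h:\mathbb R_+\to\mathbb R_+$ be Borel. We write $\MAT S\sim\mathcal{EW}(n,\MAT\Sigma,h)$ when $\MAT S=\MAT X\MAT X^\top$ and $\MAT X\in\mathbb R^{p\times n}$ has the PDF
\begin{equation}
\MAT X\mapsto|\MAT\Sigma|^{-n/2}\,h\big(\tr(\MAT X^\top\MAT\Sigma^{-1}\MAT X)\big).
\label{eq:pdf}
\end{equation}
\end{definition}

This is~\cite[Definition~5]{abp}, where $h$ is denoted $h_{np}$: formula~\eqref{eq:pdf} is the elliptical PDF of $\vvec(\MAT X)$ with scatter matrix $\MAT I_n\otimes\MAT\Sigma$. The generator $h(t)=(2\pi)^{-a}e^{-t/2}$ gives the Wishart distribution $\mathcal W(n,\MAT\Sigma)$.

If $n\geq p$, then $|\MAT X\MAT X^\top|$ is a nonzero polynomial in $\MAT X$, so $\MAT S$ is almost surely invertible.

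\begin{definition}[Inverse Elliptical Wishart distribution]
For $n\geq p$, we write $\MAT S\sim\mathcal{EW}^{-1}(n,\MAT\Sigma,h)$ when $\MAT S^{-1}\sim\mathcal{EW}(n,\MAT\Sigma^{-1},h)$. The Gaussian case is denoted $\mathcal W^{-1}(n,\MAT\Sigma)$.
\end{definition}

\subsection{Existing proofs}

The task is to find the joint distribution of the squared norm and the direction under a radial PDF. We know of four earlier routes, summarized in Table~\ref{tab:recap}.

The first introduces $np-1$ angles, computes the Jacobian of spherical coordinates, and integrates over the angles~\cite[Section~1.5]{muirhead}. The second obtains independence from the uniqueness of the invariant measure~\cite[Theorem~1.5.6]{muirhead}, or from Schoenberg's description of radial characteristic functions~\cite{chs}. It also covers distributions without a PDF, which lie outside Definition~\ref{def:ew}, but it leaves the radial density to a further argument.

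The third route is the most elementary of the four~\cite[Theorem~2.49 and Proposition~2.54]{folland}; see~\cite{em} for a general version. It builds a measure on the sphere from volumes of cones and verifies a product formula on sectors. It then extends the formula to all Borel sets, and finally applies it to a Gaussian to find the area of the sphere. The fourth route~\cite[Lemma~2.1 and Section~2.3]{lasserre} uses either projective coordinates or the injectivity of the Laplace transform.

The cone argument is already fairly short. The gain over it is that its four stages are replaced by one identity, valid from the outset for all test functions and with the right constant.

\begin{table}[ht]
\centering
\small
\begin{tabular}{|l|c|c|c|}
\hline
Route & Curvilinear chart & Uniqueness theorem & Second computation\\ \hline
Angles \cite{muirhead} & spherical & none & angular integrals\\
Invariance \cite{chs,muirhead} & none & invariant measure or Fourier & radial PDF\\
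Cones \cite{folland} & none & extension from sectors & area of the sphere\\
Homogeneity \cite[Lemma 2.1]{lasserre} & projective & none & constant\\
Homogeneity \cite[Section 2.3]{lasserre} & none & Laplace transform & none\\ \hline
This paper & none & none & none\\ \hline
\end{tabular}
\caption{What each route needs beyond Tonelli's theorem, linear or one-variable substitutions, and~\eqref{eq:tools}.}
\label{tab:recap}
\end{table}

\section{Stochastic representation and resulting statistical properties}
\label{sec:main}

We now prove~\cite[Theorem~1]{abp}. It is stated here as an almost sure identity, which implies the equality in distribution asserted there.

\begin{theorem}[Stochastic Representation]
\label{thm:main}
Every $\MAT S\sim\mathcal{EW}(n,\MAT\Sigma,h)$ can be written, almost surely, as
\begin{equation}
\MAT S=\mathcal Q\,\MAT\Sigma^{1/2}\MAT U\MAT U^\top\MAT\Sigma^{1/2},
\label{eq:rep}
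\end{equation}
where $\mathcal Q>0$ and $\MAT U$ are independent, $\MAT U$ is uniform on $\mathcal C_{p,n}$, and $\mathcal Q$ has the PDF
\[
t\mapsto\frac{\pi^{np/2}}{\Gamma(np/2)}\,h(t)\,t^{\frac{np}{2}-1}.
\]
\end{theorem}

\begin{proof}
By~\eqref{eq:pdf}, the matrix $\MAT Y=\MAT\Sigma^{-1/2}\MAT X$ has the PDF $h(\sq Y)$. Set $\mathcal Q=\sq Y$ and $\MAT U=\dir Y$, so that~\eqref{eq:rep} holds. Linear isometries preserve the PDF of $\MAT Y$, hence $\MAT U$ is uniform.

Let $\varphi\geq0$ be a Borel function on $(0,+\infty)\times\mathcal C_{p,n}$. Write $E[\varphi(\mathcal Q,\MAT U)]$ as an integral in $\MAT Y$ and insert the first identity of~\eqref{eq:tools} with $q=\sq Y$. Tonelli's theorem permits either order of integration, and
\begin{align}
E[\varphi(\mathcal Q,\MAT U)]
&=c\iint\varphi\big(\sq Y,\dir Y\big)\,h\big(\sq Y\big)\,\big(s\sq Y\big)^a\,e^{-\pi s\sq Y}\,d\MAT Y\,\frac{ds}{s}\notag\\
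&=c\iint\varphi\Big(\frac{\sq Z}{s},\dir Z\Big)\,h\Big(\frac{\sq Z}{s}\Big)\Big(\frac{\sq Z}{s}\Big)^{a}e^{-\pi\sq Z}\,d\MAT Z\,\frac{ds}{s}\notag\\
&=\iint\varphi\big(t,\dir Z\big)\;\big[c\,h(t)\,t^{a-1}dt\big]\;\big[e^{-\pi\sq Z}d\MAT Z\big].
\label{eq:key}
\end{align}
The second line substitutes $\MAT Z=\sqrt s\,\MAT Y$ at fixed $s$, so that $d\MAT Y=s^{-a}d\MAT Z$ and $\dir Z=\dir Y$. The third substitutes $t=\sq Z/s$ at fixed $\MAT Z$, which turns the measure $ds/s$ into $dt/t$.

By~\eqref{eq:tools}, the second bracket in~\eqref{eq:key} is a probability measure. Taking $\varphi=1$ shows that the first is one too. Thus $(\mathcal Q,\MAT U)$ has a product distribution whose first factor is $c\,h(t)\,t^{a-1}dt$.
\end{proof}

\begin{remark}
The normalization $c\int h(t)t^{a-1}dt=1$ of a density generator was not assumed: it came out as the case $\varphi=1$. The proof requires no smoothness of $h$, no moment condition, and no relation between $n$ and $p$.
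\end{remark}

The rest of this section draws consequences of Theorem~\ref{thm:main}.

\subsection{Normalized Wishart distribution}

Equation~\eqref{eq:key} also shows that $\MAT U$ is distributed as $\dir Z$, where $\sqrt{2\pi}\,\MAT Z$ has independent standard Gaussian entries. Hence, whatever the generator, $\MAT U\MAT U^\top$ is distributed as $\MAT W/\tr(\MAT W)$ with $\MAT W\sim\mathcal W(n,\MAT I_p)$. This is the Normalized Wishart distribution. As in~\cite{abp}, homogeneous moments then reduce to the Wishart case. For real $k>-a$, set
\[
m_k=E[\mathcal Q^k]=c\int h(t)\,t^{a+k-1}dt,
\qquad
r_k=\frac{\Gamma(a)}{2^k\,\Gamma(a+k)}\,m_k.
\]

\begin{proposition}[Homogeneous moments]
\label{prop:transfer}
Let $\MAT S\sim\mathcal{EW}(n,\MAT\Sigma,h)$, $\MAT W\sim\mathcal W(n,\MAT\Sigma)$ and $k>-a$. Let $F$ be a real Borel function such that $F(\lambda\MAT A)=\lambda^kF(\MAT A)$ for all $\lambda>0$. If $m_k$ is finite and $F(\MAT W)$ is integrable, then $F(\MAT S)$ is integrable and $E[F(\MAT S)]=r_k\,E[F(\MAT W)]$.
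\end{proposition}

\begin{proof}
Splitting $F$ into positive and negative parts, we may take $F\geq0$. Theorem~\ref{thm:main} gives
\[
E[F(\MAT S)]=m_k\,E[F(\MAT\Sigma^{1/2}\MAT U\MAT U^\top\MAT\Sigma^{1/2})],
\]
and the last expectation does not depend on $h$. For the Gaussian generator, $m_k=2^k\Gamma(a+k)/\Gamma(a)$.
\end{proof}

\subsection{Elliptical Wishart distribution}

The Wishart moments are determined by the next recursion. It is an identity of Stein--Haff type~\cite{haff}. It is also equivalent to the known perfect-matching formula~\cite{glm}; see~\cite[Theorem~1 and Proposition~1]{matsumoto}.

\begin{lemma}
\label{lem:rec}
Let $\MAT W\sim\mathcal W(n,\MAT I_p)$ and $k\geq0$. For all indices in $\{1,\dots,p\}$,
\begin{equation}
E\Big[W_{uv}\prod_{m=1}^kW_{i_mj_m}\Big]
=E\Big[n\delta_{uv}\prod_{m=1}^kW_{i_mj_m}
+\sum_{l=1}^k\big(\delta_{ui_l}W_{vj_l}+\delta_{uj_l}W_{vi_l}\big)\prod_{m\neq l}W_{i_mj_m}\Big].
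\label{eq:rec}
\end{equation}
\end{lemma}

\begin{proof}
Write $W_{uv}=\sum_{b=1}^nN_{ub}N_{vb}$, where $\MAT N$ has independent standard Gaussian entries. For a polynomial $f$ in $\MAT N$, integration by parts in one variable gives $E[N_{ub}f]=E[\partial f/\partial N_{ub}]$. Take $f=N_{vb}\prod_mW_{i_mj_m}$, use $\partial W_{ij}/\partial N_{ub}=\delta_{ui}N_{jb}+\delta_{uj}N_{ib}$, and sum over $b$.
\end{proof}

We now recover the closed formula of~\cite[Propositions~6 and~7]{abp}. With the abbreviation $\MAT P_{r,s}=\MAT I_r\otimes\MAT K_{s,r}\otimes\MAT I_s$, the matrices introduced there are
\begin{align*}
\MAT G&=\tfrac12(\MAT K_{p,p}\otimes\MAT K_{p,p})(\MAT I_p\otimes\MAT K_{p,p}\otimes\MAT I_p)\big[(\MAT I_{p^2}+\MAT K_{p,p})\otimes(\MAT I_{p^2}+\MAT K_{p,p})\big],\\
\MAT H_{(k,l)}&=\MAT I_{p^l}\otimes\MAT K_{p,p^{k-1-l}}\otimes\MAT I_p,\\
\MAT J_{(k)}&=\Big[\sum_{l=0}^{k-1}\MAT H_{(k,l)}\otimes\MAT H_{(k,l)}\Big]\MAT P_{p^{k-1},p^2}\,(\MAT I_{p^{2k-2}}\otimes\MAT G)\,\MAT P_{p^{k-1},p^2}^\top\,\MAT P_{p^k,p},\qquad\MAT J_{(0)}=\MAT 0,\\
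\MAT M_{(k)}&=\big[n\MAT P_{p^k,p}+\MAT J_{(k)}\big]\MAT K_{p^{2k},p^2}.
\end{align*}

\begin{proposition}[Kronecker moments]
\label{prop:kron}
If $\MAT S\sim\mathcal{EW}(n,\MAT\Sigma,h)$ and $k\geq1$ is an integer with $m_k<+\infty$, then
\begin{equation}
\vvec(E[\otimes^k\MAT S])=r_k\,\big(\otimes^{2k}\MAT\Sigma^{1/2}\big)\prod_{l=0}^{k-1}\big[\MAT I_{p^{2l}}\otimes\MAT M_{(k-1-l)}\big]\,\big(\otimes^k\vvec(\MAT I_p)\big),
\label{eq:kron}
\end{equation}
where $l$ increases from left to right. In the Wishart case, $r_k=1$.
\end{proposition}

\begin{proof}
Let $\MAT W\sim\mathcal W(n,\MAT I_p)$ and $\MAT w_k=\vvec(E[\otimes^k\MAT W])$. Once symmetrized in $(u,v)$ and vectorized, Equation~\eqref{eq:rec} reads
\begin{equation}
\MAT w_{k+1}=\MAT M_{(k)}\big(\vvec(\MAT I_p)\otimes\MAT w_k\big),\qquad\MAT w_0=1.
\label{eq:vecrec}
\end{equation}
The indices are matched in Appendix~\ref{app:kron}. Iterating~\eqref{eq:vecrec} gives~\eqref{eq:kron} for $\mathcal W(n,\MAT I_p)$. Replacing $\MAT W$ by $\MAT\Sigma^{1/2}\MAT W\MAT\Sigma^{1/2}$ multiplies $\MAT w_k$ by $\otimes^{2k}\MAT\Sigma^{1/2}$. Proposition~\ref{prop:transfer}, applied to each entry, supplies the factor $r_k$.
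\end{proof}

\subsection{Inverse Elliptical Wishart distribution}

\begin{corollary}
Let $n\geq p$ and $\MAT S\sim\mathcal{EW}^{-1}(n,\MAT\Sigma,h)$. With $(\mathcal Q,\MAT U)$ distributed as in Theorem~\ref{thm:main}, almost surely
\[
\MAT S=\mathcal Q^{-1}\,\MAT\Sigma^{1/2}(\MAT U\MAT U^\top)^{-1}\MAT\Sigma^{1/2}.
\]
Moreover, let $\MAT T\sim\mathcal W^{-1}(n,\MAT\Sigma)$ and let $1\leq k<a$ be an integer. If $m_{-k}$ is finite and $\otimes^k\MAT T$ is integrable, then $E[\otimes^k\MAT S]=r_{-k}\,E[\otimes^k\MAT T]$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} to $\MAT S^{-1}$ and invert. Then apply Proposition~\ref{prop:transfer} to $\MAT S^{-1}$ and to each entry of $\MAT A\mapsto\otimes^k(\MAT A^{-1})$, which is homogeneous of degree $-k$.
\end{proof}

\section{Conclusion and Perspectives}
\label{sec:conclusion}

The stochastic representation of Elliptical Wishart matrices follows from Euler's integral and two rescalings, with no appeal to the theory of elliptical vectors. The same computation identifies the Normalized Wishart factor, and one integration by parts then gives the Kronecker moments.

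The substitutions leading to~\eqref{eq:key} use only the homogeneity of the norm and of the reference measure. It would therefore be natural to carry them out directly on $\mathcal S_p^{++}$, where the degrees of freedom need not be integers.

\appendix

\section{Kronecker moments of the Elliptical Wishart distribution}
\label{app:kron}

\begin{proof}[\textbf{Proof of Equation~\eqref{eq:vecrec}}]
For $k=0$, we have $\MAT M_{(0)}=n\MAT I_{p^2}$ and $E[\MAT W]=n\MAT I_p$. Let $k\geq1$, and let $\MAT B$ be the $p^2\times p^2$ matrix with entries
\[
B_{(i,u),(j,v)}=\tfrac12\big(\delta_{ui}W_{vj}+\delta_{uj}W_{vi}+\delta_{vi}W_{uj}+\delta_{vj}W_{ui}\big).
\]
Average~\eqref{eq:rec} with the same identity for $(v,u)$. Since $\MAT H_{(k,l)}$ moves the $k$-th tensor factor to position $l+1$, the result is
\begin{equation}
E[\otimes^{k+1}\MAT W]=E\Big[n(\otimes^k\MAT W)\otimes\MAT I_p+\sum_{l=0}^{k-1}\MAT H_{(k,l)}\big((\otimes^{k-1}\MAT W)\otimes\MAT B\big)\MAT H_{(k,l)}^\top\Big].
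\label{eq:matrec}
\end{equation}

We next check that $\MAT G\vvec(\MAT W\otimes\MAT I_p)=\vvec(\MAT B)$. The entry of $\vvec(\MAT W\otimes\MAT I_p)$ at position $(j,v,i,u)$ is $\delta_{uv}W_{ij}$. The bracket in $\MAT G$ sums over the exchanges $j\leftrightarrow v$ and $i\leftrightarrow u$, which gives
\[
\delta_{uv}W_{ij}+\delta_{uj}W_{iv}+\delta_{iv}W_{uj}+\delta_{ij}W_{uv}.
\]
The factor $\MAT I_p\otimes\MAT K_{p,p}\otimes\MAT I_p$ exchanges $v$ and $i$, which gives $2B_{(i,u),(j,v)}$. As $\MAT W$ is symmetric, the factor $\MAT K_{p,p}\otimes\MAT K_{p,p}$ leaves this unchanged.

Finally, $\MAT P_{r,s}$ is the permutation matrix that sends $\vvec(\MAT A)\otimes\vvec(\MAT C)$ to $\vvec(\MAT A\otimes\MAT C)$ for $\MAT A\in\mathbb R^{r\times r}$ and $\MAT C\in\mathbb R^{s\times s}$. Therefore,
\begin{align*}
\MAT P_{p^k,p}\,\MAT K_{p^{2k},p^2}\big(\vvec(\MAT I_p)\otimes\vvec(\otimes^k\MAT W)\big)&=\vvec\big((\otimes^k\MAT W)\otimes\MAT I_p\big),\\
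\MAT P_{p^{k-1},p^2}(\MAT I_{p^{2k-2}}\otimes\MAT G)\MAT P_{p^{k-1},p^2}^\top\vvec\big((\otimes^k\MAT W)\otimes\MAT I_p\big)&=\vvec\big((\otimes^{k-1}\MAT W)\otimes\MAT B\big).
\end{align*}
Together with $(\MAT H\otimes\MAT H)\vvec(\MAT C)=\vvec(\MAT H\MAT C\MAT H^\top)$, these identities show that $\MAT M_{(k)}\big(\vvec(\MAT I_p)\otimes\vvec(\otimes^k\MAT W)\big)$ is the vectorization of the bracket on the right of~\eqref{eq:matrec}. Taking expectations gives~\eqref{eq:vecrec}.
\end{proof}

\end{document}
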